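# A Short Proof of the Characterization of Regular Signed Tropicalizations of Convex Semialgebraic Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Skomra announced that a regular subset of the signed tropical space is the signed valuation of a convex semialgebraic set over generalized Puiseux series exactly when its interior is TO-convex and its maximal strata are semilinear. We give a short proof that relies only on textbook facts about semialgebraic sets. It needs neither separation theorems nor quantifier elimination in valued fields. As an application, we prove that if the signed valuation of a hyperbolicity cone is regular, then the boundary facets of its maximal strata are tropically quadratic.

**Keywords:** Tropical geometry, Signed tropical convexity, Semialgebraic sets, Real closed fields, Hyperbolicity cones

**AMS Subject Classification:** 14T05, 14P10, 90C25

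## 1. INTRODUCTION

The valuation turns a convex semialgebraic set over a non-Archimedean real closed field into a piecewise linear object. Develin and Yu (2007) studied these objects for polytopes. Allamigeon et al. (2019) characterized them in general, using the semilinearity and closedness theorems of Allamigeon et al. (2020), which rest on Denef–Pas quantifier elimination. Valuations that also record signs were investigated by Jell et al. (2022), and the matching notions of convexity by Loho and Végh (2020) and Loho and Skomra (2022b).

Skomra (2022, Theorem 12) characterized the *regular* sets that are signed valuations of convex semialgebraic sets, in an extended abstract that reports partly on joint work with Loho. That text contains no proofs, and we know of no published one. The route it describes combines the theory of signed valuations of semialgebraic sets with tropical separation theorems, and it quotes a lemma from an unpublished manuscript (Loho and Skomra, 2022a). We prove the full theorem (Theorem 7) without any of these results.

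The main task is to construct a convex lift. In the unsigned case, Allamigeon et al. (2019, Proposition 12) lift each polyhedral piece by monomial inequalities and take the convex hull. With signs this fails, because convex combinations can cancel (Example 8). We repair their construction by requiring the inequalities to hold with a multiplicative margin. Every margin of positive valuation trivially gives a hull that is small enough. This property can be expressed by a semialgebraic condition on the margin, so it persists for some margin of valuation zero, which the valuation does not see. The same one-variable principle gives the closedness statement needed to finish.

Section 3.2, which is not needed for the main theorem, applies these tools to hyperbolicity cones with regular signed valuation.

## 2. PRELIMINARIES

### 2.1 Generalized Puiseux series

Let $\mathbb K$ be the field of series $\boldsymbol x=c_1t^{\alpha_1}+c_2t^{\alpha_2}+\cdots$ with real coefficients and real exponents that converge absolutely for large $t$. The exponents decrease strictly, and they tend to $-\infty$ if there are infinitely many. This field is real closed (van den Dries and Speissegger, 1998), and it carries the order topology. A nonzero series has the sign of its leading coefficient, and $\operatorname{val}\boldsymbol x$ is its leading exponent. We put $\operatorname{val}0=-\infty$ and $t^{-\infty}=0$.

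We call $\boldsymbol\rho>0$ *large* if $\operatorname{val}\boldsymbol\rho>0$, and a *positive unit* if $\operatorname{val}\boldsymbol\rho=0$.

### 2.2 Signed tropical numbers

Let $\mathbb T_\pm=(\{-1,1\}\times\mathbb R)\cup\{-\infty\}$. The *signed valuation* is $\operatorname{sval}\boldsymbol x=(\operatorname{sign}\boldsymbol x,\operatorname{val}\boldsymbol x)$, with $\operatorname{sval}0=-\infty$. Two series have the same signed valuation exactly when they differ by a factor that is a positive unit.

We give $\mathbb T_\pm$ the total order that makes sval nondecreasing, and the product $\odot$ that makes it multiplicative. The order is dense and has no endpoints. Being a monotone surjection, sval is continuous for the order topologies. We identify $a\in\mathbb R$ with $(1,a)$.

The *modulus* of $(\pm1,a)$ is $a$, and that of $-\infty$ is $-\infty$. If $a,b\in\mathbb T_\pm$ have different moduli, then $a\boxplus b$ consists of the one with larger modulus. Otherwise $a\boxplus b$ is the closed interval with endpoints $a$ and $b$. We have

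$$a\boxplus b=\{\operatorname{sval}(\boldsymbol x+\boldsymbol y):\operatorname{sval}\boldsymbol x=a,\ \operatorname{sval}\boldsymbol y=b\}.\tag{1}$$

This is clear unless $a,b$ have opposite signs and the same modulus. In that case "$\supset$" is the ultrametric inequality. For "$\subset$", lift a point of the interval to $\boldsymbol z$, lift $a$ to $\boldsymbol x$ with $|\boldsymbol x|>2|\boldsymbol z|$, and put $\boldsymbol y=\boldsymbol z-\boldsymbol x$.

All maps and operations act on vectors coordinatewise, and $\mathbb T_\pm^n$ has the product topology. For $Y\subset\mathbb T_\pm^n$ we write

$$\widehat Y=\operatorname{sval}^{-1}(Y)\subset\mathbb K^n.$$

### 2.3 Semialgebraic sets

We use two standard facts, valid over every real closed field (Bochnak et al., 1998, Chapters 2 and 5).

* **(S1)** Every set defined by a first-order formula of ordered fields, with parameters, is semialgebraic. Such formulas can express closures and, by Carathéodory's theorem, convex hulls.
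* **(S2)** If two closed semialgebraic sets, one of them bounded, contain arbitrarily close points, then they intersect.

The next lemma is a familiar consequence of o-minimality, analogous to the underspill principle of nonstandard analysis.

**Lemma 1.** *A semialgebraic set $\boldsymbol R\subset\mathbb K$ that contains all large elements contains a positive unit.*

*Proof.* The set $\boldsymbol R$ is a finite union of points and intervals. Let $E\subset\mathbb K$ be the finite set of these points and of the endpoints of the intervals. Put $\boldsymbol\rho=1+\sum|\boldsymbol e|$, where the sum runs over the $\boldsymbol e\in E$ with $\operatorname{val}\boldsymbol e\le0$. This is a positive unit. For small real $\varepsilon>0$, the interval $[\boldsymbol\rho,t^\varepsilon]$ avoids $E$. Since $t^\varepsilon\in\boldsymbol R$, we get $\boldsymbol\rho\in\boldsymbol R$. ∎

Closedness results like the following are known, see Allamigeon et al. (2020, Theorem 10) and Jell et al. (2022). Lemma 1 gives a direct proof.

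**Lemma 2.** *If $\boldsymbol S\subset\mathbb K^n$ is closed and semialgebraic, then $\operatorname{sval}(\boldsymbol S)$ is closed.*

*Proof.* Suppose that $\operatorname{sval}\boldsymbol a$ lies in the closure of $\operatorname{sval}(\boldsymbol S)$. For $\boldsymbol\rho>0$, consider the closed bounded set

$$\boldsymbol D_{\boldsymbol\rho}=\{(\boldsymbol c_1\boldsymbol a_1,\dots,\boldsymbol c_n\boldsymbol a_n):1/\boldsymbol\rho\le\boldsymbol c_i\le\boldsymbol\rho\text{ for all }i\}.$$

Let $\boldsymbol\rho$ be large and let $\boldsymbol\delta>0$. If $\operatorname{sval}\boldsymbol x$ is close enough to $\operatorname{sval}\boldsymbol a$, then $1/\boldsymbol\rho<\boldsymbol x_i/\boldsymbol a_i<\boldsymbol\rho$ whenever $\boldsymbol a_i\ne0$, and $|\boldsymbol x_i|<\boldsymbol\delta$ whenever $\boldsymbol a_i=0$. Thus $\boldsymbol S$ and $\boldsymbol D_{\boldsymbol\rho}$ contain arbitrarily close points, and they meet by (S2).

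By (S1) and Lemma 1, they also meet for some positive unit $\boldsymbol\rho$. All points of this $\boldsymbol D_{\boldsymbol\rho}$ have signed valuation $\operatorname{sval}\boldsymbol a$. ∎

### 2.4 Tropical convexity

**Definition 3.** A set $Y\subset\mathbb T_\pm^n$ is *TO-convex* if $(\lambda\odot x)\boxplus(\mu\odot y)\subset Y$ whenever $x,y\in Y$ and $\lambda,\mu\in\mathbb R\cup\{-\infty\}$ satisfy $\max(\lambda,\mu)=0$.

This notion and the next lemma are due to Loho and Végh (2020); see Maxwell and Smith (2025) for a generalization.

**Lemma 4.** *A set $Y\subset\mathbb T_\pm^n$ is TO-convex if and only if $\widehat Y$ is convex.*

*Proof.* The pairs $(\lambda,\mu)$ of Definition 3 are exactly the valuations of the pairs $\boldsymbol\lambda,\boldsymbol\mu\ge0$ with $\boldsymbol\lambda+\boldsymbol\mu=1$, as one sees by taking $\boldsymbol\lambda=t^\lambda/(t^\lambda+t^\mu)$. For any such pair, (1) applied in each coordinate gives

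$$(\lambda\odot x)\boxplus(\mu\odot y)=\{\operatorname{sval}(\boldsymbol\lambda\boldsymbol x+\boldsymbol\mu\boldsymbol y):\operatorname{sval}\boldsymbol x=x,\ \operatorname{sval}\boldsymbol y=y\}.$$

Both conditions say that these sets lie in $Y$ for all $x,y\in Y$. ∎

The TO-convexity of $U$ in the following lemma is attributed to Loho and Skomra (2022a) in Skomra (2022, Lemma 7). Our proof uses the classical orthant criterion for membership in a convex set, and the additivity of strict tropical inequalities noted by Loho and Végh (2020).

**Lemma 5.** *Let $\boldsymbol S\subset\mathbb K^n$ be convex and let $U$ be the interior of $\operatorname{sval}(\boldsymbol S)$. Then $\widehat U\subset\boldsymbol S$, and $U$ is TO-convex.*

*Proof.* Let $\boldsymbol x\in\widehat U$. Since $U$ is open and sval is monotone, $\boldsymbol S$ meets each of the $2^n$ open orthants centered at $\boldsymbol x$. Join points of $\boldsymbol S$ taken from two orthants that differ only in the last sign. The resulting segments show that the slice $\{\boldsymbol y\in\boldsymbol S:\boldsymbol y_n=\boldsymbol x_n\}$ meets all $2^{n-1}$ open orthants of its hyperplane centered at $\boldsymbol x$. Repeating this for each coordinate gives $\boldsymbol x\in\boldsymbol S$.

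Write $\boldsymbol a\ll\boldsymbol b$ if $\operatorname{sval}\boldsymbol a_i<\operatorname{sval}\boldsymbol b_i$ for all $i$. Since sval is monotone and its fibers are the orbits of the positive units, this is equivalent to $\boldsymbol a_i<\boldsymbol u\boldsymbol b_i$ for all $i$ and all positive units $\boldsymbol u$. Hence $\ll$ is preserved by sums and by positive multiples.

By the first paragraph, $\boldsymbol x\in\widehat U$ if and only if $\boldsymbol S$ contains a box $[\boldsymbol a,\boldsymbol b]=\prod_i[\boldsymbol a_i,\boldsymbol b_i]$ with $\boldsymbol a\ll\boldsymbol x\ll\boldsymbol b$. Suppose that $[\boldsymbol a,\boldsymbol b]$ and $[\boldsymbol c,\boldsymbol d]$ are such boxes for $\boldsymbol x$ and $\boldsymbol y$, and that $\boldsymbol\lambda,\boldsymbol\mu>0$ sum to $1$. Then

$$\boldsymbol\lambda[\boldsymbol a,\boldsymbol b]+\boldsymbol\mu[\boldsymbol c,\boldsymbol d]=[\boldsymbol\lambda\boldsymbol a+\boldsymbol\mu\boldsymbol c,\ \boldsymbol\lambda\boldsymbol b+\boldsymbol\mu\boldsymbol d]$$

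is such a box for $\boldsymbol\lambda\boldsymbol x+\boldsymbol\mu\boldsymbol y$. So $\widehat U$ is convex, and Lemma 4 applies. ∎

## 3. MAIN RESULTS

### 3.1 General convex semialgebraic sets

**Definition 6.** A set $X\subset\mathbb T_\pm^n$ is *regular* if it is the closure of its interior. Its *maximal strata* are the sets

$$\operatorname{str}(\sigma,X)=\{w\in\mathbb R^n:((\sigma_1,w_1),\dots,(\sigma_n,w_n))\in X\},\qquad\sigma\in\{-1,1\}^n.$$

A closed subset of $\mathbb R^n$ is *semilinear* if it is a finite union of polyhedra $\{w:Aw\ge b\}$ with $A$ rational and $b$ real.

Each $\sigma$ determines an open copy of $\mathbb R^n$ in $\mathbb T_\pm^n$. So each maximal stratum of a regular set is the closure of its interior in $\mathbb R^n$.

**Theorem 7** (Skomra, 2022, Theorem 12). *For a regular set $X\subset\mathbb T_\pm^n$, the following are equivalent:*

1. *the interior of $X$ is TO-convex and the maximal strata of $X$ are semilinear;*
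2. *$X=\operatorname{sval}(\boldsymbol S)$ for some convex semialgebraic set $\boldsymbol S\subset\mathbb K^n$.*

*Proof that 2 implies 1.* The interior is TO-convex by Lemma 5. For the strata, we use the usual dominant-term argument.

Describe $\boldsymbol S$ by sign conditions on finitely many nonzero polynomials. Any two distinct terms $\boldsymbol c\boldsymbol x^\alpha$ and $\boldsymbol c'\boldsymbol x^{\alpha'}$ of one of these polynomials define a hyperplane

$$\operatorname{val}\boldsymbol c+\alpha\cdot w=\operatorname{val}\boldsymbol c'+\alpha'\cdot w\tag{2}$$

in $\mathbb R^n$. Let $C$ be an open chamber of this finite arrangement. On the set $\{\boldsymbol x:\operatorname{sign}\boldsymbol x=\sigma,\ \operatorname{val}\boldsymbol x\in C\}$, each polynomial has a fixed strictly dominant term, and hence a constant sign. Therefore $C$ is contained in $\operatorname{str}(\sigma,X)$ or disjoint from it.

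The union of the chambers is dense, and the stratum is the closure of its interior. So the stratum is the union of the closures of the chambers it contains, and it is semilinear. ∎

*Proof that 1 implies 2.* Let $U$ be the interior of $X$. Write each stratum as

$$\operatorname{str}(\sigma,X)=\bigcup_{Q\in\mathcal Q_\sigma}\{w:\alpha\cdot w\ge\beta\text{ for all }(\alpha,\beta)\in Q\},$$

where $\mathcal Q_\sigma$ is a finite family of finite nonempty subsets of $(\mathbb Z^n\setminus\{0\})\times\mathbb R$. (If necessary, write $\mathbb R^n$ as a union of two halfspaces.) On $(\mathbb K\setminus\{0\})^n$, define the semialgebraic function

$$\boldsymbol f(\boldsymbol x)=\max_{Q\in\mathcal Q_{\operatorname{sign}\boldsymbol x}}\ \min_{(\alpha,\beta)\in Q}\ t^{-\beta}|\boldsymbol x_1|^{\alpha_1}\cdots|\boldsymbol x_n|^{\alpha_n},$$

where an empty maximum is $0$. Its valuation is $\max_Q\min_{(\alpha,\beta)\in Q}(\alpha\cdot\operatorname{val}\boldsymbol x-\beta)$. This has three consequences.

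* **(a)** $\operatorname{val}\boldsymbol f(\boldsymbol x)\ge0$ if and only if $\boldsymbol x\in\widehat X$.
* **(b)** If $\operatorname{val}\boldsymbol f(\boldsymbol x)>0$, then $\boldsymbol x\in\widehat U$, since strict inequalities define open sets.
* **(c)** The set $\{\operatorname{sval}\boldsymbol x:\operatorname{val}\boldsymbol f(\boldsymbol x)>0\}$ is dense in $X$. Indeed, it contains every point of $U$ that has no coordinate $-\infty$ and avoids the finitely many hyperplanes $\alpha\cdot w=\beta$, and $U$ is dense in $X$.

For $\boldsymbol\rho>0$, let $\boldsymbol W_{\boldsymbol\rho}=\{\boldsymbol x\in(\mathbb K\setminus\{0\})^n:\boldsymbol f(\boldsymbol x)\ge\boldsymbol\rho\}$, and consider the condition

$$\operatorname{conv}(\boldsymbol W_{\boldsymbol\rho})\subset\operatorname{cl}(\boldsymbol W_{1/\boldsymbol\rho}).\tag{3}$$

Suppose that $\boldsymbol\rho$ is large. By (b) and Lemma 4, $\operatorname{conv}(\boldsymbol W_{\boldsymbol\rho})\subset\widehat U$. The set $\widehat U$ is open, so its points without zero coordinates are dense in it. By (a), these points lie in $\boldsymbol W_{1/\boldsymbol\rho}$. Thus (3) holds for every large $\boldsymbol\rho$.

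By (S1) and Lemma 1, (3) holds for some positive unit $\boldsymbol\rho$. Fix it and put

$$\boldsymbol S=\operatorname{cl}\big(\operatorname{conv}(\boldsymbol W_{\boldsymbol\rho})\big).$$

This set is closed, convex and semialgebraic. By (a), $\boldsymbol W_{1/\boldsymbol\rho}$ is contained in the closed set $\widehat X$, so (3) gives $\operatorname{sval}(\boldsymbol S)\subset X$. On the other hand, $\boldsymbol S$ contains every $\boldsymbol x$ with $\operatorname{val}\boldsymbol f(\boldsymbol x)>0$. Hence $\operatorname{sval}(\boldsymbol S)$ is dense in $X$ by (c). It is closed by Lemma 2, so it equals $X$. ∎

**Example 8.** The margin cannot be omitted. Let $X$ be the signed valuation of the halfspace $\boldsymbol x_1+\boldsymbol x_2+\boldsymbol x_3\ge0$. Describe its strata by requiring that some positive coordinate have valuation at least that of every negative one. Then $\boldsymbol W_1$ contains $(1,-1,-1)$ and $(-1,1,-1)$, but their midpoint $(0,0,-1)$ is not in $\widehat X$. In contrast, $\boldsymbol W_2$ lies in the halfspace.

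### 3.2 Hyperbolicity cones

A homogeneous polynomial $\boldsymbol P$ over $\mathbb K$ is *hyperbolic with respect to* $\boldsymbol e\in\mathbb K^n$ if $\boldsymbol P(\boldsymbol e)>0$ and, for every $\boldsymbol x\in\mathbb K^n$, the polynomial $\boldsymbol s\mapsto\boldsymbol P(\boldsymbol e-\boldsymbol s\boldsymbol x)$ splits over $\mathbb K$. Its *hyperbolicity cone* $\boldsymbol\Lambda$ consists of the $\boldsymbol x$ for which no root is negative.

By Gårding's theory (see Renegar, 2006), $\boldsymbol\Lambda$ is a closed convex cone, $\boldsymbol P$ vanishes on its boundary, and $\boldsymbol P$ is hyperbolic with respect to each of its interior points. These facts are first-order, so they transfer from $\mathbb R$ to $\mathbb K$.

The next result is Theorem 18 of Skomra (2022), stated here for faces in the boundary. This restriction is necessary, since subdividing a polyhedral complex creates interior faces in arbitrary directions. The proof passes real-rootedness to an initial form, a technique used for instance by Rincón et al. (2021).

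**Theorem 9.** *Let $\boldsymbol\Lambda\subset\mathbb K^n$ be a hyperbolicity cone such that $\operatorname{sval}(\boldsymbol\Lambda)$ is regular. Let $F$ be an $(n-1)$-dimensional polyhedron contained in the boundary of a maximal stratum $\mathcal W$ of $\operatorname{sval}(\boldsymbol\Lambda)$. Then the affine hull of $F$ has the form $\{w:\lambda+w_k=p\cdot w\}$, where $\lambda\in\mathbb R$, $p\in\{0,\frac12,1\}^n$, $p_k=0$ and $\sum_ip_i=1$.*

*Proof.* After changing the signs of some coordinates, $\mathcal W$ is the positive stratum. Form the arrangement (2) from a list of polynomials that describes $\boldsymbol\Lambda$ and includes $\boldsymbol P$. Since $\mathcal W$ is a union of closed chambers, $F$ spans one of the hyperplanes, and some point of $F$ lies on no other. Rescale the coordinates by powers of $t$ to move this point to the origin. Near the origin, $\mathcal W$ is then a halfspace $\alpha\cdot w\ge0$, with $\alpha\in\mathbb Z^n$ primitive.

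As $\boldsymbol\Lambda$ is a convex cone, $\mathcal W$ is invariant under translations along $(1,\dots,1)$ and closed under coordinatewise maxima. The first property gives $\sum_i\alpha_i=0$, so some $\alpha_j$ is positive and some $\alpha_k$ is negative. Suppose that $\alpha_l<0$ for some $l\ne k$, and let $e_i$ denote the standard basis vectors. For small $\varepsilon>0$, the points

$$\varepsilon(e_j/\alpha_j-e_k/\alpha_k)\quad\text{and}\quad\varepsilon(e_j/\alpha_j-e_l/\alpha_l)$$

lie in $\mathcal W$, but their maximum does not. So $\alpha_k=-d$ is the only negative entry of $\alpha$. Put $p_k=0$ and $p_i=\alpha_i/d$ for $i\ne k$. It remains to show that $d\le2$.

Scale $\boldsymbol P$ so that the largest valuation of its coefficients is $0$. Let $\bar P$ be its *reduction*, the real polynomial obtained by keeping the coefficients of $t^0$. Two distinct terms of $\bar P$ give a hyperplane (2) through the origin, so their exponents differ by an integer multiple of $\alpha$.

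Moreover, $\bar P$ has at least two terms. Otherwise, for small $\varepsilon>0$, $\boldsymbol P$ would have no zero in the convex set

$$\{\boldsymbol x\in\mathbb K_{>0}^n:-\varepsilon<\operatorname{val}\boldsymbol x_i<\varepsilon\text{ for all }i\}.$$

But this set contains points both inside and outside $\boldsymbol\Lambda$, and a segment joining two such points meets the boundary of $\boldsymbol\Lambda$.

Let $\boldsymbol g(z)=\boldsymbol P(1,\dots,1,z,1,\dots,1)$, with $z$ in position $k$. Its reduction has the form $z^mh(z^d)$, where $h$ has at least two terms. For small $\varepsilon>0$, the point $-\varepsilon e_k$ is interior to $\mathcal W$. By Lemma 5 and the continuity of sval, the point $(1,\dots,t^{-\varepsilon},\dots,1)$ is interior to $\boldsymbol\Lambda$. Hyperbolicity with respect to this point shows that $\boldsymbol g$ splits over $\mathbb K$.

Normalize each linear factor of $\boldsymbol g$ so that the largest valuation of its coefficients is $0$, and reduce. This shows that $z^mh(z^d)$ has only real roots. It has a nonzero root $\zeta$, and $\zeta\exp(2\pi i/d)$ is a root as well. Hence $d\le2$. ∎

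Both theorems assume regularity. We do not address the question, raised by Skomra (2022), of a characterization without this assumption.

## REFERENCES

Allamigeon, X., Gaubert, S., and Skomra, M. (2019). The tropical analogue of the Helton–Nie conjecture is true. *J. Symbolic Comput.*, 91, 129–148. Numbering as in arXiv:1801.02089.

Allamigeon, X., Gaubert, S., and Skomra, M. (2020). Tropical spectrahedra. *Discrete Comput. Geom.*, 63, 507–548. Numbering as in arXiv:1610.06746.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer, Berlin.

Develin, M. and Yu, J. (2007). Tropical polytopes and cellular resolutions. *Exp. Math.*, 16(3), 277–291.

Jell, P., Scheiderer, C., and Yu, J. (2022). Real tropicalization and analytification of semialgebraic sets. *Int. Math. Res. Not.*, 2022(2), 928–958.

Loho, G. and Skomra, M. (2022a). Applications of signed tropical convexity. Unpublished, as cited in Skomra (2022).

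Loho, G. and Skomra, M. (2022b). Signed tropical halfspaces and convexity. arXiv:2206.13919.

Loho, G. and Végh, L.A. (2020). Signed tropical convexity. In *Proceedings of ITCS 2020*, 24:1–24:35.

Maxwell, J. and Smith, B. (2025). Convex geometry over ordered hyperfields. *Innov. Incidence Geom.*, 22(1–2), 67–128.

Renegar, J. (2006). Hyperbolic programs, and their derivative relaxations. *Found. Comput. Math.*, 6(1), 59–79.

Rincón, F., Vinzant, C., and Yu, J. (2021). Positively hyperbolic varieties, tropicalization, and positroids. *Adv. Math.*, 383. arXiv:1907.08545.

Skomra, M. (2022). Signed tropicalizations of convex semialgebraic sets. Extended abstract.

van den Dries, L. and Speissegger, P. (1998). The real field with convergent generalized power series. *Trans. Amer. Math. Soc.*, 350(11), 4377–4421.
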